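# A Short Concavity Analysis for the Sum-Rate Maximization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multiuser, multitone communication system with positive noise powers and finite spectral masks, in which crosstalk is treated as noise. Yamamoto (2010) gave an explicit inequality on the crosstalk coefficients, noise powers and masks under which the sum-rate is concave over the feasible region. His proof estimates the Hessian matrix entry by entry and verifies diagonal dominance.

In this paper, we give a shorter, self-contained proof. We differentiate one user's rate along a line, apply the Cauchy–Schwarz inequality once, and complete a square. The products of crosstalk coefficients cancel before they have to be expanded. As a result, the proof works under a strictly weaker hypothesis. In particular, the double sum in Yamamoto's inequality can be deleted.

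## Contents

1. Introduction
2. System model and the sum-rate function
3. Concavity of the sum-rate function
4. Conclusion

## 1 Introduction

In dynamic spectrum management, several users distribute their transmission powers over a common set of tones. The power that one user places on a tone reaches the other receivers as crosstalk and lowers their data rates. For this reason the *sum-rate*, the total of all users' rates, need not be concave in the powers, and its maximization is NP-hard in general [3].

Earlier work deals with this difficulty in three ways: (i) by algorithms that do not in general guarantee a global optimum, such as iterative water-filling [7] and dual methods [8]; (ii) by channel conditions that determine the structure of an optimum [3, 9] or allow one to be computed and certified in polynomial time [5]; and (iii) by conditions under which the sum-rate itself is concave [4, 6].

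The closest work to ours is that of Yamamoto [6]. Its main theorem [6, Theorem 1] states that the sum-rate is concave, for any number of users, when inequality (3.5) below holds for every user and tone. This theorem supplies the hypothesis under which the splitting algorithms of [6] converge. The only earlier proof known to us is the original one. It takes the second partial derivatives from Hayashi and Luo [3, Proposition 3.1], bounds the diagonal and off-diagonal entries of the Hessian matrix, and applies the diagonal dominance criterion [1, Proposition 2.2.20].

For two users, concavity also follows in the noisy-interference regime from capacity results; see Shang, Chen, Kramer and Poor [4, Lemmas 1 and 2]. That argument does not recover Yamamoto's theorem. For a symmetric pair of users it requires the crosstalk coefficient to be at most $1/4$, whereas (3.5) admits every coefficient below $1/2$ if the masks are small enough.

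Much of the calculation in [6] is spent on products of two crosstalk coefficients, which give rise to a double sum in (3.5). Must these products be estimated at all? We show that they need not be. In the second derivative of one user's rate along a line, they form a single square, which occurs twice with opposite signs. Once the two denominators are brought to a common value, this square cancels. We thus obtain a proof of a few lines, under the weaker condition (3.4). It uses no result from [3] or [6] and no theorem on matrices.

The ingredients are classical. Writing a rate as a difference of two logarithms is standard in power control (see, e.g., [2]). The completed square is the familiar expression $\sum\alpha_{lk}(v_k+v_l)^2$ that also underlies the diagonal dominance criterion. Our contribution is the cancellation, carried out for each receiver separately.

Section 2 fixes the model. Section 3 contains the proof, the deduction of Yamamoto's theorem, and a comparison of the two conditions. Section 4 concludes the paper.

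Logarithms are natural. For a smooth function $f$ and a vector $\boldsymbol v$, we write
$$
D_{\boldsymbol v}^2f(\boldsymbol S):=\frac{d^2}{dt^2}f(\boldsymbol S+t\boldsymbol v)\Big|_{t=0}.
$$

## 2 System model and the sum-rate function

In this section, we recall the model, keeping the notation of [6].

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$ be the set of users, and let $\mathcal N=\{1,\dots,N\}$ be the set of tones. At tone $n$, user $k$ has noise power $\sigma_k^n>0$, spectral mask $S^n_{\max,k}\in[0,\infty)$ and transmission power $S_k^n$. For $l\ne k$, the crosstalk coefficient from user $l$ to user $k$ is $\alpha_{lk}^n\ge0$. The vector $\boldsymbol S^n=(S_1^n,\dots,S_K^n)^\top$ ranges over the box
$$
\Omega^n:=\prod_{k=1}^K[0,\,S^n_{\max,k}].
$$

User $k$'s rate at tone $n$, the tone-rate function and the sum-rate function are, respectively,
$$
R_k^n(\boldsymbol S^n):=\log\Biggl(1+\frac{S_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n}\Biggr),\qquad
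R^n:=\sum_{k=1}^KR_k^n,\qquad
R(\boldsymbol S^1,\dots,\boldsymbol S^N):=\sum_{n=1}^NR^n(\boldsymbol S^n).
$$
Given a vector $\boldsymbol P$ of positive power budgets, the problem is to maximize $R$ over the convex set
$$
\mathcal F:=\Bigl\{(\boldsymbol S^1,\dots,\boldsymbol S^N)\in\prod_{n=1}^N\Omega^n\ \Bigm|\ \sum_{n=1}^N\boldsymbol S^n\le\boldsymbol P\Bigr\}.
$$

## 3 Concavity of the sum-rate function

In this section, we bound the second derivative of each user's rate and then add the bounds. Define
$$
a_k^n:=\sum_{l\ne k}\alpha_{lk}^n,\qquad
M_k^n:=\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS^n_{\max,l}+S^n_{\max,k}.
$$
These are the total crosstalk coefficient into user $k$ and the largest total power that user $k$ can receive. We omit the superscript $n$ in calculations on a single tone.

**Proposition 1.** *Fix a tone and a user $k$ with $a_k\le1$. Then, for all $\boldsymbol S\in\Omega$ and $\boldsymbol v\in\mathbb R^K$,*
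$$
-D_{\boldsymbol v}^2R_k(\boldsymbol S)\ \ge\ \frac{1-a_k}{M_k^2}\,v_k^2-\frac1{\sigma_k^2}\sum_{l\ne k}\alpha_{lk}v_l^2. \tag{3.1}
$$

*Proof.* Put
$$
X:=\sigma_k+\sum_{l\ne k}\alpha_{lk}S_l,\qquad
w:=\sum_{l\ne k}\alpha_{lk}v_l,\qquad
q:=\sum_{l\ne k}\alpha_{lk}v_l^2.
$$
We have $R_k=\log(X+S_k)-\log X$, and both arguments are affine in $\boldsymbol S$. Hence
$$
-D_{\boldsymbol v}^2R_k(\boldsymbol S)=\frac{(v_k+w)^2}{(X+S_k)^2}-\frac{w^2}{X^2}. \tag{3.2}
$$
The Cauchy–Schwarz inequality gives $w^2\le a_kq\le q$. Since $\sigma_k\le X\le X+S_k\le M_k$, it follows that
$$
\begin{aligned}
-D_{\boldsymbol v}^2R_k(\boldsymbol S)+\frac q{\sigma_k^2}
&\ \ge\ \frac{(v_k+w)^2}{M_k^2}+\frac{q-w^2}{\sigma_k^2}\\
&\ \ge\ \frac{v_k^2+2v_kw+q}{M_k^2}
\ =\ \frac{(1-a_k)v_k^2+\sum_{l\ne k}\alpha_{lk}(v_k+v_l)^2}{M_k^2},
\end{aligned} \tag{3.3}
$$
where the second inequality replaces $\sigma_k$ by $M_k$ below the nonnegative numerator $q-w^2$. Dropping the last sum gives (3.1). □

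Adding these bounds over the users proves the main result.

**Theorem 1.**

(a) *Let $n\in\mathcal N$, and suppose that*
$$
\frac{1-a_k^n}{(M_k^n)^2}\ \ge\ \sum_{l\ne k}\frac{\alpha_{kl}^n}{(\sigma_l^n)^2} \tag{3.4}
$$
*for every $k\in\mathcal K$. Then $R^n$ is concave over $\Omega^n$.*

(b) *If* (3.4) *holds for every $(n,k)\in\mathcal N\times\mathcal K$, then $R$ is concave over $\mathcal F$.*

*Proof.* The right side of (3.4) is nonnegative, so $a_k\le1$ for every $k$. Summing (3.1) over $k$ and collecting the coefficient of each $v_k^2$, we obtain
$$
-\sum_{k=1}^KD_{\boldsymbol v}^2R_k(\boldsymbol S)\ \ge\ \sum_{k=1}^K\Biggl(\frac{1-a_k}{M_k^2}-\sum_{l\ne k}\frac{\alpha_{kl}}{\sigma_l^2}\Biggr)v_k^2\ \ge\ 0.
$$
Thus $R^n$ is concave along every segment in $\Omega^n$, which proves (a). Under the hypothesis of (b), $R$ is therefore a sum of concave functions on $\prod_n\Omega^n$, and $\mathcal F$ is a convex subset of this product. □

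Yamamoto's theorem is a special case.

**Corollary 1** (Yamamoto [6, Theorem 1])**.**

(a) *Let $n\in\mathcal N$, and suppose that*
$$
\frac1{(M_k^n)^2}
-\sum_{l\ne k}\left[\frac{\alpha_{lk}^n}{(\sigma_k^n)^2}+\frac{\alpha_{kl}^n}{(\sigma_l^n)^2}\right]
-\sum_{l=1}^K\sum_{r\ne k,l}\left[\frac{\alpha_{kr}^n\alpha_{lr}^n}{(\sigma_r^n)^2}-\frac{\alpha_{kr}^n\alpha_{lr}^n}{(\sigma_r^n+S^n_{\max,r})^2}\right]\ge0 \tag{3.5}
$$
*for every $k\in\mathcal K$. Then $R^n$ is concave over $\Omega^n$.*

(b) *If* (3.5) *holds for every $(n,k)\in\mathcal N\times\mathcal K$, then $R$ is concave over $\mathcal F$.*

*Proof.* Every term of the double sum is nonnegative, and $\sum_{l\ne k}\alpha_{lk}/\sigma_k^2\ge a_k/M_k^2$. Hence (3.5) implies (3.4). □

This completes the proof of Yamamoto's theorem. The rest of the section compares the two conditions.

**Remark 1.** *Condition* (3.4) *is strictly weaker than* (3.5). *Take two users with unit noise powers, $\alpha_{12}=\alpha_{21}=1/10$, and a common mask $s$, so that $M_k=1+11s/10$. Then* (3.4) *reads $M_k^2\le9$, that is, $s\le20/11\approx1.82$. Even without its double sum,* (3.5) *requires $M_k^2\le5$, which forces $s<1.13$.*

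As in [6], we can also state a condition in terms of extreme parameter values. On a fixed tone, let
$$
\alpha_{\max}:=\max_{l\ne k}\alpha_{lk},\qquad
\sigma_{\min}:=\min_k\sigma_k,\qquad
\sigma_{\max}:=\max_k\sigma_k,\qquad
S_{\max}:=\max_kS_{\max,k}.
$$

**Corollary 2.** *If the parameters of tone $n$ satisfy*
$$
\alpha_{\max}\le\frac{\sigma_{\min}^2}{(K-1)\bigl(\sigma_{\min}^2+(\sigma_{\max}+2S_{\max})^2\bigr)}, \tag{3.6}
$$
*then $R^n$ is concave over $\Omega^n$.*

*Proof.* Put $\rho:=(K-1)\alpha_{\max}$ and $M:=\sigma_{\max}+2S_{\max}$. Inequality (3.6) says that $\rho(\sigma_{\min}^2+M^2)\le\sigma_{\min}^2$. In particular $a_k\le\rho<1$, and so $M_k\le M$. Therefore
$$
\frac{1-a_k}{M_k^2}\ \ge\ \frac{1-\rho}{M^2}\ \ge\ \frac\rho{\sigma_{\min}^2}\ \ge\ \sum_{l\ne k}\frac{\alpha_{kl}}{\sigma_l^2},
$$
and Theorem 1(a) applies. □

The threshold in [6, Corollary 2] is $\sigma_{\min}^2/\bigl((K^2-1)(\sigma_{\max}+KS_{\max})^2\bigr)$. It is smaller than the one in (3.6), because for $K\ge2$,
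$$
\sigma_{\min}^2+(\sigma_{\max}+2S_{\max})^2<(K+1)(\sigma_{\max}+KS_{\max})^2.
$$

**Remark 2.** *With $\sigma_{\min}$, $\sigma_{\max}$ and $S_{\max}$ fixed, the threshold* (3.6) *has order $1/K$. This order is already implicit in* [6, Corollary 1], *and it cannot be improved in general. To see this, let $K$ be even, let all noise powers be $1$, and let all masks be positive. Split the users into two equal groups, with crosstalk coefficient $\alpha$ between the groups and $0$ within each group. Take $v_k=1$ on one group and $v_k=-1$ on the other. Then* (3.2) *gives*
$$
-D_{\boldsymbol v}^2R^n(\boldsymbol 0)=K\bigl[(1-K\alpha/2)^2-(K\alpha/2)^2\bigr]=K(1-K\alpha).
$$
*If $\alpha>1/K$, then by continuity $D_{\boldsymbol v}^2R^n>0$ at interior points of $\Omega^n$ near the origin, so $R^n$ is not concave.*

## 4 Conclusion

We have proved Yamamoto's concavity theorem in full from a single estimate for one user's rate. The proof needs only the second derivative of the logarithm, the Cauchy–Schwarz inequality and a completed square. Because the products of crosstalk coefficients cancel in (3.3), it also replaces condition (3.5) by the shorter and strictly weaker condition (3.4).

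We have shown only that (3.4) is sufficient. An explicit description of all parameters for which the tone-rate function is concave is left for future work.
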